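# Overlap Determines the Price of an Unknown Graph in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal bandits with $n$ variables taking $\ell$ values, an unknown graph, at most $k$ unknown reward parents, and interventions on at most $m$ variables. For $m\ge k$, the worst-case regret is known to grow like $(n/m)^{k/2}\sqrt T$. We show that this cost is governed by *overlap*, the smallest probability that a variable's mechanism assigns to any value. Every causal model has an overlap index $\tau\in[1,n/m]$, and for every overlap profile the minimax regret is $\sqrt{T(\ell\tau)^k}$ up to a factor $e^{O(k)}\sqrt{\ln(n\ell)}$. When all overlaps are at least $\epsilon$ and $n$ is large, the minimax regret is $\sqrt{T\epsilon^{-k}\ln n}$ up to a factor $O(k^{5/2})$. One algorithm attains both rates without knowing the overlaps. It needs no faithfulness, minimum effect size, degree bound or parametric form. The condition $m\ge k$ is a sharp threshold: for $m<k$, up to horizons exponential in $n/m$, overlap gives no gain over treating the actions as unrelated arms. We also determine the trade-off between regret and parent identification under overlap.

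## 1 INTRODUCTION

In a multi-armed bandit, an agent repeatedly chooses an action and tries to collect as much reward as the best action would. Without further structure, its regret grows with the square root of the number of actions [LS20]. In causal bandits [LLR16], the actions are interventions on a causal model, and the agent also sees the variables that it did not set. These observations can allow one experiment to inform the agent about many others.

The causal graph is rarely known in practice, and a central question is how much of this advantage survives without it. Shahverdikondori, Etesami and Kiyavash [SEK26] gave a negative answer in the worst case. For $m\ge k$, running UCB on a random subset of the actions has regret $\tilde O\big(\sqrt{T\ell^k\binom nk/\binom mk}\big)$. This is nearly optimal, although the algorithm discards every non-reward observation. They asked which distributional assumptions would improve this rate, and which pairs of regret and parent-identification error are achievable.

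In this work, we address both questions. The hard instances of [SEK26] have deterministic variables. We measure how far each mechanism is from having a zero probability, which is the positivity or overlap condition of causal inference, and we determine the regret as a function of these quantities. Apart from the bound on the number of reward parents, the graph and the mechanisms are arbitrary. In particular, a parent may have no marginal effect on the reward, and a non-parent may be strongly correlated with it.

We make the following contributions.

- We prove that two candidate reward functions that are close on the sampled distribution are close under every intervention, with an exponentially sharp constant (Theorem 3.1).
- For $m\ge k$, we characterize the minimax regret for every overlap profile and attain it with a single adaptive algorithm (Theorems 4.1 and 4.2). Under uniform overlap, the dependence on $n$ falls from $n^{k/2}$ to $\sqrt{\ln n}$, which is optimal. The rate of [SEK26] is the case of zero overlap.
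- For $m<k$, we show that the regret is $\Omega\big(\sqrt{T\ell^m\binom nm}\big)$ even with overlap $1/(2\ell)$, a known graph and a known reward function (Theorem 5.1).
- We show that the conflict between regret and parent identification persists under overlap, and we find its order for fixed $k$ and $\epsilon$ (Theorem 6.2).

### 1.1 Related Work

**Causal Bandits.** Lattimore, Lattimore and Reid [LLR16] characterized the simple regret for independent binary causes and atomic interventions by an index $m(q)$ that counts unbalanced variables. Our index $\tau$ is modeled on theirs, and agrees with it up to constants in their setting. Maiti, Nair and Sinha [MNS22] extended $m(q)$ to other known graphs.

For unknown graphs, Lu, Meisami and Tewari [LMT21] obtained regret polylogarithmic in $n$ on bounded-degree trees, with extensions to some other graphs. They take the essential graph as input and assume lower bounds on causal effects. Konobeev, Etesami and Kiyavash [KEK23] removed the essential graph, but their regret still grows with the inverse square of the smallest effect. Other results assume additive rewards [MAC23] or linear mechanisms [YT24]. The closest work is [SEK26], whose setting we adopt.

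**Coverage and Model Selection.** Under uniform overlap $\epsilon$, the law of any intervention of size $k$ is at most $\epsilon^{-k}$ times the observational law. This is a coverability condition in the sense of Xie et al. [XFB+23]. We have not seen their technique applied to this problem. It points to a regret of about $\sqrt{T\epsilon^{-k}(\ell^k+k\ln n)}$, which is logarithmic in $n$ but carries an extra exponential factor in $k$. The domination also fails once a single mechanism is deterministic. Our results have neither limitation.

We use several established tools: pairwise model selection [GL11], matrix concentration for least squares [CDL13], and phased elimination [AO10]. The proof of Theorem 3.1 resembles alternating conditional expectations [BF85], with interventions in place of conditioning. Theorem 5.1 uses unlearnable propensities in the spirit of Robins and Ritov [RR97].

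## 2 PRELIMINARIES AND PROBLEM SETUP

An environment $\mathcal V$ has a directed acyclic graph $\mathcal G$ on variables $X_1,\dots,X_n\in[\ell]$, where $\ell\ge2$, and mechanisms $p_i(x_i\mid x_{\mathrm{Pa}(i)})$. Throughout, $1\le k,m\le n$, and $c_0,C>0$ denote absolute constants that may change between statements.

**Action:** An action $a=do(X_J=z)$ has $|J|\le m$. Under it, $X$ has the law $\mathbb 1\{x_J=z\}\prod_{i\notin J}p_i(x_i\mid x_{\mathrm{Pa}(i)})$.

**Reward:** After acting, the agent observes $X$ and a reward $Y$. Given $X=x$, the law of $Y$ depends only on $x_{\mathrm{Pa}_Y}$, where $|\mathrm{Pa}_Y|\le k$. This law is 1-sub-Gaussian with mean $f(x)\in[0,1]$.

**Regret:** Let $\mu_a$ be the mean reward of $a$, and let $\mu^*=\max_a\mu_a$. If $m\ge k$, then $\mu^*=\max f$. A policy $\pi$ has regret
$$R_T(\pi,\mathcal V)=T\mu^*-\mathbb E\sum_{t\le T}\mu_{a_t}.$$
For a class $\mathcal E$, we write $R_T(\pi,\mathcal E)$ for the supremum over $\mathcal V\in\mathcal E$, and $R_T^*(\mathcal E)=\inf_\pi R_T(\pi,\mathcal E)$. Our regret algorithm knows only $n,\ell,m,k$ and $T$.

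**Environments:** For an *overlap profile* $\boldsymbol\epsilon\in[0,1/\ell]^n$, the class $\mathcal E(\boldsymbol\epsilon)$ consists of the environments in which every entry of $p_i$ is at least $\epsilon_i$. We write $\mathcal E(\epsilon)$ when all $\epsilon_i$ equal $\epsilon$. Thus $\mathcal E(0)$ contains every environment.

**Definition 2.1 (Overlap Index).** The index of a profile is
$$\tau=\min\Big\{\lambda\ge1:\ \big|\{i:\epsilon_i<\tfrac1{\ell\lambda}\}\big|\le m\lambda\Big\}.$$

The count is nonincreasing and right-continuous in $\lambda$, so the minimum exists and the condition holds for all $\lambda\ge\tau$. We always have $\tau\le n/m$. If all but $n_0$ variables have overlap at least $\epsilon$, then $\tau\le\max\{1/(\ell\epsilon),\,n_0/m\}$, whatever the value of $n$.

For uniform overlap we use finer quantities. Let $H=|S\cap J|$, where $S$ is a fixed $k$-subset and $J$ is a uniformly random $m$-subset of $[n]$. With $0^0=1$, define
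$$\kappa=\mathbb E\big[\ell^{-H}\epsilon^{k-H}\big],\qquad \bar\kappa=\min\Big\{\ell^{-k},\ \mathbb E\big[(\ell-1)^{-H}\epsilon^{k-H}\big]\Big\}.$$
Then $\epsilon^k\le\kappa\le\bar\kappa\le\ell^{-k}$. At $\epsilon=0$ and $m\ge k$, we have $1/\kappa=\ell^k\binom nk/\binom mk$.

Let $V_S$ be the space of real functions of $x$ that depend only on $x_S$. The *influence* $\mathrm{Inf}_i(g)$ is the largest value of $|g(x)-g(x')|$ over points of the domain of $g$ that differ only in coordinate $i$. Finally, put $L=\ln\big(2(n\ell)^{2k}\big)$.

## 3 OVERLAP MAKES THE REWARD MECHANISM LEARNABLE

A wrong parent set can imitate the true one, because its variables may be causes or effects of the true parents. The difference of two candidate reward functions involves up to $2k$ variables, and a configuration of these can have probability $\epsilon^{2k}$. The next theorem shows that the true cost of telling the candidates apart is only $\epsilon^{-k}$, up to a polynomial in $k$.

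**Theorem 3.1 (Stability).** *Fix an environment in $\mathcal E(\boldsymbol\epsilon)$. Let $J\subseteq[n]$ be a random set, possibly empty, and let $P$ be the law of $X$ when the variables in $J$ are set to independent uniform values. Put*
$$w(S)=\mathbb E\Big[\ell^{-|S\cap J|}\prod_{i\in S\setminus J}\epsilon_i\Big].$$
*For all sets $S,S'$ of size at most $k$ and all $h\in V_S+V_{S'}$,*
$$\min\{w(S),w(S')\}\,\|h\|_\infty^2\le(4k+1)^2\,\mathbb E_P[h^2].$$

**Proof Sketch:** Intervene on $S$ and record the values of $S'$. Then intervene on $S'$ with the recorded values, record the values of $S$, and repeat. Each step needs a change of measure on only $k$ variables. Since the graph is acyclic, dependence on the starting point can only move forward in the causal order. After $k$ alternations, only the coordinates in $S\cap S'$ are remembered, and a telescoping sum gives the bound.

For $J=\emptyset$ and independent variables, the indicator of a least likely configuration of $S$ shows that only the factor $(4k+1)^2$ can be improved.

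**Definition 3.2 (Cells and Rich Samples).** A *cell* of depth $r\le k$ is a set $c=\{x:x_B=b\}$ with $|B|=r$. It is *sound* if $B\subseteq\mathrm{Pa}_Y$. Its *pairs* are the pairs $(S,S')$ of $(k-r)$-subsets of $[n]\setminus B$. Points $x^1,\dots,x^N\in c$ are *$M$-rich* for a pair if
$$\sum_t h(x^t)^2\ge M\|h\|_\infty^2\qquad\text{for all }h\in V_S+V_{S'}.$$

Richness can be checked from the points by linear algebra, and adding points preserves it.

**Pairwise Estimator.** Suppose the sample is $M$-rich for all pairs of $c$. Let $\hat f_{S,S'}$ be the least-squares fit of the rewards in $V_S+V_{S'}$. Define
$$\hat S\in\arg\min_S\max_{S'}\|\hat f_{S,S'}-\hat f_{S,S}\|_\infty,\qquad \hat f_c=\hat f_{\hat S,\hat S}.$$

**Lemma 3.3 (Estimation).** *Suppose a sample is collected in a sound cell of depth $r$, by a sampling and stopping rule that does not look at the rewards in that sample. Conditionally on the sampled points, if they are $M$-rich for all pairs, then for every $\eta>0$,*
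$$\mathbb P\Big(\max_{x\in c}|\hat f_c(x)-f(x)|>\eta\Big)\le\ell^{-r}e^{L-M\eta^2/18}.$$

**Corollary 3.4 (Learning from Observations).** *Let $\epsilon>0$ and $\eta,\delta\in(0,1)$. In $\mathcal E(\epsilon)$, a sample of*
$$Ck^2\epsilon^{-k}\eta^{-2}\big(k\ln(n\ell)+\ln(1/\delta)\big)$$
*purely observational rounds gives $\|\hat f-f\|_\infty\le\eta$ with probability at least $1-\delta$.*

## 4 LARGE INTERVENTION SIZE

In this section $m\ge k$. We first give lower bounds, and then an algorithm that nearly attains all of them.

### 4.1 Lower Bounds

**Theorem 4.1 ($m\ge k$ Lower Bounds).** *The following hold for every policy $\pi$, even one that knows $\mathcal G$ and all the mechanisms $p_i$.*

1. *For every profile, $R_T(\pi,\mathcal E(\boldsymbol\epsilon))\ge\frac18\min\big\{T,\sqrt{T(\ell\tau/6)^k}\big\}$.*
2. *For every $\epsilon\in[0,1/\ell]$, $R_T(\pi,\mathcal E(\epsilon))\ge\frac18\min\big\{T,\sqrt{T/\bar\kappa}\big\}$.*
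3. *If $Q=n\epsilon^2/(2km)\ge e$, then $R_T(\pi,\mathcal E(\epsilon))\ge\frac3{64}\min\big\{T,\sqrt{T\epsilon^{-k}\ln Q}\big\}$.*

**Proof Sketch:** The reward is raised on one hidden configuration of $k$ variables. The first two parts follow the averaging argument of [SEK26]. For the third, we must also show that an adaptive agent cannot use partial information to make the configuration appear more often. We do so with a second-moment bound on a stopped likelihood ratio.

### 4.2 Algorithm and Upper Bound

Algorithm 1 collects a rich sample inside a cell $\{x_B=b\}$ of depth $r$. For $U\subseteq[n]\setminus B$, let $\mathsf D(U)$ be the following random action. It sets $X_B=b$, picks a uniformly random subset of $U$ of size $\min\{m-r,|U|\}$, and gives those variables independent uniform values.

Ideally, $U$ would be the set of variables with poor overlap. That set is unknown, and learning it could require inspecting exponentially many parent configurations. The algorithm avoids learning it. For each pair, it only needs one guess that is correct on the at most $2k$ variables of that pair.

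> **Algorithm 1.** Input: a cell $c=\{x_B=b\}$ of depth $r$, and a level $M$.
>
> Alternate rounds between the two streams below. As soon as their pooled sample is $M$-rich for all pairs, stop and return $\hat f_c$. Call a pair *open* while the pooled sample is not $M$-rich for it.
>
> *Stream 1.* Play $\mathsf D([n]\setminus B)$.
>
> *Stream 2.* Run stages $\lambda=1,2,4,\dots$, with $\Lambda_\lambda=(4k+1)^2\ell^{k-r}(e\lambda)^k$. In stage $\lambda$:
> 1. Call $U\subseteq[n]\setminus B$ *admissible* if $|U|\le m\lambda$ and $U\cap(S\cup S')\ne U'\cap(S\cup S')$ for every open pair $(S,S')$ and every set $U'$ used earlier in this stage.
> 2. While an admissible set exists, choose one and play $\mathsf D(U)$ for a block of $\lceil2\Lambda_\lambda M\rceil$ rounds.

Algorithm 2 keeps the cost of exploration low. Once a variable is seen to affect the reward, the algorithm fixes it to promising values and explores with the remaining budget.

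> **Algorithm 2.** Input: $n,\ell,m,k,T$. Start with the single cell $[\ell]^n$. For $j=1,2,\dots$, until $T$ rounds have been played:
> 1. Set $\eta_j=2^{-j}$, $\delta_j=\min\{1,4^j/T\}$ and $M_j=18\cdot4^j\big(L+\ln(1/\delta_j)\big)$.
> 2. Run Algorithm 1 at level $M_j$ in each current cell $c$, with fresh samples. Let $\hat f$ equal $\hat f_c$ on $c$, and let $\hat\mu$ be its maximum over all current cells.
> 3. Split each cell $c$ into subcells according to the values of all variables with $\mathrm{Inf}_i(\hat f_c)>2\eta_j$.
> 4. Keep the subcells on which the maximum of $\hat f$ is at least $\hat\mu-2\eta_j$.

**Theorem 4.2 ($m\ge k$ Upper Bound).** *Let $\boldsymbol\epsilon$ be any profile, let $\tau$ be its index, and evaluate $\kappa$ at $\epsilon=\min_i\epsilon_i$. For every $T$,*
$$R_T(\mathtt{Alg.2},\mathcal E(\boldsymbol\epsilon))\le Ck^{5/2}\sqrt{T\,\min\big\{1/\kappa,\ (22\ell\tau)^k\big\}\,\ln(n\ell)}.$$

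**Corollary 4.3 (Minimax Regret).**

1. *For every profile and every $T\ge(\ell\tau)^k$, the regret $R_T^*(\mathcal E(\boldsymbol\epsilon))$ equals $\sqrt{T(\ell\tau)^k}$ up to a factor $e^{O(k)}\sqrt{\ln(n\ell)}$.*
2. *Suppose $T\ge1/\kappa$, and either $\ell\ge k$ or $n\ell\epsilon\ge km$. Then $R_T^*(\mathcal E(\epsilon))$ equals $\sqrt{T/\kappa}$ up to a factor $O\big(k^{5/2}\sqrt{\ln(n\ell)}\big)$.*
3. *If $\epsilon>0$, $n\ge(2km/\epsilon^2)^2$ and $T\ge\epsilon^{-k}\ln n$, then*
$$c_0\sqrt{T\epsilon^{-k}\ln n}\ \le\ R_T^*(\mathcal E(\epsilon))\ \le\ Ck^{5/2}\sqrt{T\epsilon^{-k}\ln n}.$$

**Remark 4.4 (Interpretation).** An agent that knows the parents has minimax regret of order $\sqrt{T\ell^k}$. The price of not knowing them is therefore $\tau^{k/2}$, up to the factor in part 1. It reaches $(n/m)^{k/2}$ only when a constant fraction of the mechanisms have entries of order $m/(n\ell)$ or less. The upper bound has no additive start-up cost, so it is meaningful even when $T$ is much smaller than $n$.

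**Remark 4.5 (Hidden Confounders).** Theorem 4.2 also holds when latent variables, drawn afresh in each round, affect the $X_i$ but do not directly affect $Y$. Overlap must then hold conditionally on the latent variables. Indeed, the proof uses the mechanisms only through Theorem 3.1, which is preserved by averaging over latent values.

## 5 SMALL INTERVENTION SIZE

When $m<k$, the best action may work through indirect causes, whose mechanisms can be arbitrarily complex. Overlap then stops helping.

**Theorem 5.1 ($m<k$ Lower Bound).** *Let $m<k$, $\epsilon\le1/(2\ell)$ and $K=\ell^m\binom nm$. Suppose $T\ge9^mK$ and $n\ge Cm\ln T$. Then every policy, even one that knows $\mathcal G$, $\mathrm{Pa}_Y$ and $f$, satisfies*
$$R_T(\pi,\mathcal E(\epsilon))\ge\tfrac1{100}\sqrt{KT}.$$

**Proof Sketch:** A block of observed variables takes a new joint value in every round, so a random function of that block behaves like a hidden confounder. We use it to cancel every trace of the best action, unless that exact action is played.

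UCB on the $K$ interventions of size $m$ has regret $O(\sqrt{KT\ln T})$ [SEK26], so the bound is tight up to a logarithm. For fixed $k\ge2$, $\ell$ and $0<\epsilon\le1/(2\ell)$, the dependence on $n$ thus jumps from $\sqrt{\ln n}$ at $m=k$ to $n^{(k-1)/2}$ at $m=k-1$.

## 6 PARENT IDENTIFICATION VERSUS REGRET

The conflict between these two objectives was shown in [SEK26] on deterministic models, with the suggestion that overlap might weaken it. We now quantify it under overlap.

**Definition 6.1 (Correct Identification).** A policy together with an output rule is *$(\gamma,\delta)$-correct* if, after $T$ rounds, it outputs $\mathrm{Pa}_Y$ with probability at least $1-\delta$ in every environment of $\mathcal E(\epsilon)$ whose reward parents all satisfy $\mathrm{Inf}_i(f)\ge\gamma$.

**Theorem 6.2 (Identification-Regret Trade-Off).** *Let $m\ge k\ge2$, $\epsilon>0$, $n\ge km/\epsilon$, $0<\gamma\le1/2$ and $0<\delta<1/4$.*

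1. *Put $N=Ck^2\epsilon^{-k}\gamma^{-2}\big(k\ln(n\ell)+\ln(1/\delta)\big)$. If $T\ge N$, some $(\gamma,\delta)$-correct procedure has regret at most $N+Ck^{5/2}\sqrt{T\epsilon^{-k}\ln(n\ell)}$ on $\mathcal E(\epsilon)$.*
2. *Every $(\gamma,\delta)$-correct procedure satisfies*
$$T\ge\frac{2\ln(1/(4\delta))}{e\,\gamma^2\epsilon^{k}}\qquad\text{and}\qquad R_T(\pi,\mathcal E(\epsilon))\ge\frac{\ln(1/(4\delta))}{e\,\gamma^2\epsilon^{k-1}}.$$

Fix $k$ and $\epsilon$, take $n$ as in Corollary 4.3(3), and let $\delta\le1/n$ and $T\ge N$. Together with Theorem 4.1, this shows that the least regret of a $(\gamma,\delta)$-correct procedure is
$$\Theta\big(\sqrt{T\ln n}+\gamma^{-2}\ln(1/\delta)\big).$$
Identifying the parents is therefore compatible with the optimal order of regret exactly when $\ln(1/\delta)=O\big(\gamma^2\sqrt{T\ln n}\big)$.

## 7 DISCUSSION AND FUTURE WORK

When the agent can set all the reward parents, the cost of an unknown graph is determined by overlap. With good overlap the cost is logarithmic in $n$, and it is attained by learning the parents gradually. When the agent cannot set all the parents, overlap alone is not enough.

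Some gaps remain. For general profiles, our bounds differ by $e^{O(k)}$. For uniform overlap outside the regimes of Corollary 4.3(2), they can differ by a further factor $(\ell/(\ell-1))^{k/2}$, as do the bounds of [SEK26] at $\epsilon=0$.

Our results concern statistical cost, and we report no experiments. Stream 1 alone gives the bound involving $\kappa$ in time $(n\ell)^{O(k)}$ per round. Stream 2 uses an exhaustive search over sets, and we do not know whether its guarantee can be obtained in comparable time.

# Supplementary Materials

## A OMITTED PROOFS

### A.1 Helper Lemmas

We use the chain rule for KL divergence and two standard inequalities [LS20, Chapters 14–15]. Pinsker's inequality gives $\mathbb E_{P'}N\le\mathbb E_PN+T\sqrt{\mathrm{KL}(P,P')/2}$ for any random variable $N\in[0,T]$. The Bretagnolle–Huber inequality gives $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $E$.

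**Lemma A.1.** *Let $S$ be a uniformly random $k$-subset of $U$, let $|J|\le m$, and let $\alpha,\beta\ge0$. Then*
$$\mathbb E\prod_{i\in S}\big(\alpha+\beta\mathbb 1\{i\in J\}\big)\le\big(\alpha+\beta m/|U|\big)^k.$$

*Proof.* Draw the elements of $S$ one at a time and expand the product. Any $j$ specified draws all lie in $J$ with probability at most $(m/|U|)^j$. ∎

**Lemma A.2.** *Let $P$ be a law on a cell. Consider a family of pairs such that $\|h\|_\infty^2\le\Lambda\,\mathbb E_P[h^2]$ on $V_S+V_{S'}$ for each pair in the family. If $N\ge2\Lambda M$, then $N$ independent draws from $P$ are $M$-rich for the whole family with probability at least $1-e^{L-N/(8\Lambda)}$.*

*Proof.* We use the matrix Chernoff bound [Tro12, Theorem 1.1]. For $N$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $\Lambda$, the least eigenvalue of the sum is below $N/2$ with probability at most $de^{-N/(8\Lambda)}$.

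Fix a pair, and let $\phi=(\phi_1,\dots,\phi_d)$ be an $L^2(P)$-orthonormal basis of $V_S+V_{S'}$. Here $d\le2\ell^k$, and
$$\|\phi(x)\|_2^2=\max\{h(x)^2:\mathbb E_P[h^2]=1\}\le\Lambda.$$
Apply the bound to the matrices $\phi(x^t)\phi(x^t)^\top$. Outside the exceptional event, every $h$ satisfies
$$\sum_th(x^t)^2\ge\tfrac N2\,\mathbb E_P[h^2]\ge M\|h\|_\infty^2.$$
A union bound over at most $n^{2k}$ pairs completes the proof. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Assume $w(S),w(S')>0$, since otherwise there is nothing to prove. Number the variables in a topological order. Let $q_i^J(y)=1/\ell$ for $i\in J$, and $q_i^J(y)=p_i(y_i\mid y_{\mathrm{Pa}(i)})$ otherwise. Then $P(y)=\mathbb E\prod_iq_i^J(y)$.

*Step 1: two Markov kernels.* Define
$$A(x,y)=\frac{\mathbb 1\{y_S=x_S\}}{w(S)}\ \mathbb E\Big[\ell^{-|S\cap J|}\prod_{i\in S\setminus J}\epsilon_i\ \prod_{i\notin S}q_i^J(y)\Big].$$
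This is the law of $X$ in the following experiment. Draw $J$ from a reweighted distribution that does not depend on $x$, set $X_S=x_S$, and set the variables in $J\setminus S$ uniformly. Define $A'$ in the same way from $S'$.

We let the kernels act on functions by $(A\varphi)(x)=\sum_yA(x,y)\varphi(y)$. Neither increases the supremum norm. Moreover, $A$ fixes every element of $V_S$, and $A'$ fixes every element of $V_{S'}$.

Since $\ell^{-|S\cap J|}\prod_{i\in S\setminus J}\epsilon_i\le\prod_{i\in S}q_i^J(y)$, we have $w(S)A(x,y)\le P(y)$, and likewise for $A'$. Jensen's inequality gives
$$\|Ah\|_\infty,\ \|A'h\|_\infty\ \le\ \beta:=\sqrt{\mathbb E_P[h^2]\big/\min\{w(S),w(S')\}}.\tag{1}$$

*Step 2: acyclicity.* Put $I=S\cap S'$. Under $A(x,\cdot)$ we have $y_I=x_I$, and the law of $(y_1,\dots,y_t)$ depends only on $x_{S\cap[t]}$. The analogous statement holds for $A'$. Hence, for every $t$,
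$$AV_{I\cup[t]}\subseteq V_{I\cup(S\cap[t])},\qquad A'V_{I\cup[t]}\subseteq V_{I\cup(S'\cap[t])}.$$

Let $s_1<\dots<s_d$ be the elements of $S\setminus I$, so that $d\le k$. Put $F_j=V_{I\cup\{s_1,\dots,s_j\}}$, and take $\varphi\in F_j$ with $j\ge1$. Since $s_j\notin S'$, we get $A'\varphi\in V_{I\cup[s_j-1]}$, and then $AA'\varphi\in F_{j-1}$. Both kernels fix $F_0=V_I$. Therefore
$$(AA')^kV_S\subseteq V_I.\tag{2}$$

*Step 3: telescoping.* Write $h=u+v$ with $u\in V_S$ and $v\in V_{S'}$. Since $A'v=v$,
$$h-A'h=u-A'u.\tag{3}$$
Applying $A$ gives $u-AA'u=Ah-AA'h$, which has norm at most $2\beta$ by (1). Put $g=(AA')^ku$. Then
$$\|u-g\|_\infty\le\sum_{j=0}^{k-1}\big\|(AA')^j(u-AA'u)\big\|_\infty\le2k\beta.$$
By (2), $A'g=g$. So (3) can be written as $h=A'h+(u-g)-A'(u-g)$, which yields $\|h\|_\infty\le(4k+1)\beta$. ∎

**Proof of Lemma 3.3.** By soundness, the restriction of $f$ to $c$ lies in $V_{S^*}$ for some $(k-r)$-set $S^*\subseteq[n]\setminus B$. Condition on the sampled points. The sampling rule ignores the rewards, so the errors $\xi_t=Y_t-f(x^t)$ are independent, centered and 1-sub-Gaussian.

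Fix $S'$. Let $\phi$ be a basis of $V_{S^*}+V_{S'}$ that is orthonormal for the inner product $\sum_tg(x^t)h(x^t)$. Then
$$\hat f_{S^*,S'}(x)-f(x)=\sum_t\langle\phi(x),\phi(x^t)\rangle\,\xi_t.$$
The squared coefficients sum to $\|\phi(x)\|_2^2$, which is at most $1/M$ by richness. So this error exceeds $\eta/3$ in absolute value with probability at most $2e^{-M\eta^2/18}$.

There are at most $n^k$ sets $S'$, and at most $\ell^{2(k-r)}$ values of $x_{S^*\cup S'}$ for each. Outside an event of the stated probability, we therefore have $\|\hat f_{S^*,S'}-f\|_\infty\le\eta/3$ on $c$ for all $S'$.

In that case the selection criterion is at most $2\eta/3$ at $S^*$, and hence also at $\hat S$. Since $\hat f_{\hat S,S^*}=\hat f_{S^*,\hat S}$,
$$\|\hat f_c-f\|_\infty\le\|\hat f_{\hat S,\hat S}-\hat f_{\hat S,S^*}\|_\infty+\|\hat f_{S^*,\hat S}-f\|_\infty\le\eta.\qquad∎$$

**Proof of Corollary 3.4.** Use the cell of depth zero and $J=\emptyset$. By Theorem 3.1, Lemma A.2 applies to all pairs with $\Lambda=(4k+1)^2\epsilon^{-k}$. Take $M=18\eta^{-2}(L+\ln(2/\delta))$ and $N\ge2\Lambda M$. The exceptional events in Lemmas A.2 and 3.3 each have probability at most $\delta/2$. ∎

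### A.3 Proofs of Section 4

**Proof of Theorem 4.1.** Let the variables be independent, with $\mathbb P(X_i=v)=\epsilon_i$ for every $v\ge2$. The value 1 then also has probability at least $\epsilon_i$. Let the reward noise be standard Gaussian.

For a $k$-set $S$ and $s\in[\ell]^S$, let $\mathbb P_{S,s}$ be the law of the history when $f(x)=\Delta\mathbb 1\{x_S=s\}$. Let $\mathbb P_0$ be its law when $f=0$. Call a round a *hit* if $X_S=s$, and let $N_{S,s}$ be the number of hits.

*An averaging bound.* This step follows [SEK26]. Suppose $(S,s)$ is drawn from a prior under which every action has average hit probability at most $q\le1/2$. Then $\mathbb E_0N_{S,s}$ averages to at most $qT$. Also,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_{S,s})=\tfrac12\Delta^2\,\mathbb E_0N_{S,s}.$$
By the Pinsker and Jensen inequalities, $\mathbb E_{S,s}N_{S,s}$ averages to at most $qT+\frac12T\Delta\sqrt{qT}$. For $\Delta=\frac12\min\{1,(qT)^{-1/2}\}$, this is at most $3T/4$. The regret is $\Delta(T-\mathbb E_{S,s}N_{S,s})$, so its average is at least
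$$\tfrac18\min\big\{T,\sqrt{T/q}\big\}.\tag{4}$$
A fixed $S$ with $s$ uniform on $[\ell]^S$ always gives $q=\ell^{-k}$.

*Part 1.* If $\tau\le6$, use $q=\ell^{-k}$. Otherwise, $\lambda=\tau/2$ violates the condition in Definition 2.1. So $U=\{i:\epsilon_i<2/(\ell\tau)\}$ has more than $m\tau/2\ge k$ elements.

Take $S$ uniform among the $k$-subsets of $U$, and $s$ uniform on $\{2,\dots,\ell\}^S$. Given $S$, an action on $J$ has average hit probability at most
$$(\ell-1)^{-|S\cap J|}\prod_{i\in S\setminus J}\epsilon_i.\tag{5}$$
This is at most $\prod_{i\in S}\big(\frac2{\ell\tau}+\frac2\ell\mathbb 1\{i\in J\}\big)$. By Lemma A.1, we may use $q=(6/(\ell\tau))^k\le1/2$ in (4).

*Part 2.* Use the same prior with $U=[n]$. Since $\epsilon\le1/(\ell-1)$, enlarging $J$ to size $m$ can only increase (5). Its average is thus at most $\mathbb E[(\ell-1)^{-H}\epsilon^{k-H}]$. The better of the two priors gives $q=\bar\kappa$.

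*Part 3.* Take $s=(2,\dots,2)$ and $S$ uniform among all $k$-sets. In this part, all probabilities include the draw of $S$. Put
$$N_0=\lceil8T\epsilon^k\rceil,\qquad\Delta=\min\big\{1,\sqrt{(\ln Q)/N_0}\big\}.$$
Let $\tilde{\mathbb P}$ be the law of a modified process whose reward has mean $\Delta$ at the first $N_0$ hits and mean zero in all other rounds. Let $I_t$ indicate that round $t$ is one of those hits. The likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P_0$ is $\rho=\exp\big(\sum_tI_t(\Delta Y_t-\Delta^2/2)\big)$, and
$$\rho^2=\exp\Big(\sum_tI_t(2\Delta Y_t-2\Delta^2)\Big)\exp\Big(\Delta^2\sum_tI_t\Big).$$
The first factor has mean one under $\mathbb P_0$, and the second is at most $Q$. By Cauchy–Schwarz, every function $G$ of $S$ and the history satisfies
$$\tilde{\mathbb E}G\le\sqrt{Q\,\mathbb E_0[G^2]}.\tag{6}$$

Let $J_t$ be the set intervened on in round $t$, and put $H_t=|S\cap J_t|$. Under $\mathbb P_0$, the set $S$ is independent of $J_t$. Lemma A.1 gives
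$$\mathbb E_0\big[(\epsilon^{-H_t}-1)^2\big]\le\mathbb E_0\big[\epsilon^{-2H_t}\big]-1\le e^{1/(2Q)}-1\le1/Q.$$
By (6), $\tilde{\mathbb E}[\epsilon^{-H_t}]\le2$. Given $S$ and the action, a hit has probability at most $\epsilon^{k-H_t}$. So the expected number of hits under $\tilde{\mathbb P}$ is at most $2T\epsilon^k\le N_0/4$.

The true and modified laws agree on histories with at most $N_0$ hits. By Markov's inequality, their total variation distance is at most $1/4$.

Next, $\mathbb P_0(H_t>0)\le km/n=\epsilon^2/(2Q)$. By (6), $\tilde{\mathbb P}(H_t>0)\le\epsilon/\sqrt2<3/8$. Under the true law, $H_t=0$ therefore has probability at least $3/8$. Such a round has regret $\Delta(1-\epsilon^k)\ge\Delta/2$, so the average regret is at least $3\Delta T/16$.

If $N_0=1$, then $\Delta=1$. Otherwise $N_0\le16T\epsilon^k$. Both cases give the claim. ∎

For the upper bound, put
$$\Lambda_*=(4k+1)^2\min\big\{1/\kappa,\ (22\ell\tau)^k\big\}.$$

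**Lemma A.3 (Sampling Cost).** *In any cell of depth $r$, sound or not, Algorithm 1 with $M\ge18L$ uses at most $20\,\ell^{-r}\Lambda_*M$ rounds in expectation.*

*Proof.* Under $do(X_B=b)$, the remaining variables form a causal model with the same overlap bounds. We apply Theorem 3.1 to that model. The total number of rounds is at most one more than twice the length of either stream, so we bound each stream separately.

*Stream 1.* Let $J_0$ be a uniform $m$-subset of $[n]$, and let $J$ be a uniform $(m-r)$-subset of $J_0\setminus B$. By symmetry, $J$ is a uniform $(m-r)$-subset of $[n]\setminus B$. Passing from $J_0\setminus B$ to $J$ removes exactly $|B\setminus J_0|$ elements. Thus every $(k-r)$-set $S$ disjoint from $B$ satisfies $|S\setminus J|\le|(S\cup B)\setminus J_0|$. Since $\ell\epsilon\le1$,
$$w(S)\ge\ell^{r-k}\,\mathbb E\big[(\ell\epsilon)^{|S\setminus J|}\big]\ge\ell^{r-k}\,\mathbb E\big[(\ell\epsilon)^{|(S\cup B)\setminus J_0|}\big]=\ell^r\kappa.$$
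Lemma A.2 therefore applies to all pairs with $\Lambda=(4k+1)^2\ell^{-r}/\kappa\ge1$. The expected length of Stream 1 is at most
$$\lceil2\Lambda M\rceil+\sum_{N\ge2\Lambda M}e^{L-N/(8\Lambda)}\le2\Lambda M+2+8\Lambda\le3\Lambda M.$$

*Stream 2.* A stage has at most $4^k$ blocks. Indeed, a pair that is open at the start of a block was open at all earlier times. The sets used so far in the stage therefore have distinct intersections with $S\cup S'$, which has at most $2k$ elements. Hence stage $\lambda$ lasts at most $3\cdot4^k\Lambda_\lambda M$ rounds.

Now let $\lambda\ge\tau$, and put $U^*=\{i\notin B:\epsilon_i<1/(\ell\lambda)\}$, so that $|U^*|\le m\lambda$. Say that a set $U$ with $|U|\le m\lambda$ is *correct* for a pair if it agrees with $U^*$ on $S\cup S'$.

Suppose $U$ is correct, let $J$ be the random subset chosen by $\mathsf D(U)$, and put $d=|S\cap U|\le k-r$. Every $i\in S\setminus U$ has $\epsilon_i\ge1/(\ell\lambda)$, so
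$$w(S)\ge\ell^{r-k}\lambda^{-(k-r-d)}\,\mathbb P(S\cap U\subseteq J).$$
The probability equals one if $d=0$ or $|U|\le m-r$. Otherwise it equals
$$\frac{\binom{m-r}d}{\binom{|U|}d}\ge\Big(\frac{m-r}{em\lambda}\Big)^d\ge(e\lambda)^{-d}\Big(1-\frac rk\Big)^{k-r}\ge(e\lambda)^{-d}e^{-r}.$$
In all cases $w(S)\ge\ell^{r-k}(e\lambda)^{-k}$, and the same holds for $S'$. So Lemma A.2 applies, with constant $\Lambda_\lambda$, to all pairs for which $U$ is correct.

Say that a block *errs* if it leaves open a pair for which its set is correct. Given the past, this has probability at most $e^{L-M/4}\le e^{-3L}$. Since $e^L\ge2^{2k+1}$, some block of the stage errs with probability at most $4^ke^{-3L}\le2^{-k-1}$.

If no block errs, then no set used so far in the stage is correct for an open pair. So $U^*$ remains admissible, and the stage continues until the algorithm stops. Thus, given that a stage $\lambda\ge\tau$ is reached, the next stage is reached with probability at most $2^{-k-1}$.

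Let $\bar\lambda<2\tau$ be the first power of two that is at least $\tau$. Doubling $\lambda$ multiplies $\Lambda_\lambda$ by $2^k$. The expected length of Stream 2 is therefore at most
$$3\cdot4^k\Lambda_{\bar\lambda}M\Big(\sum_{j\ge0}2^{-jk}+\sum_{j\ge1}2^{jk}2^{-j(k+1)}\Big)\le9(4k+1)^2\ell^{-r}(8e\ell\tau)^kM.$$
Since $8e<22$, the two bounds together prove the lemma. ∎

**Proof of Theorem 4.2.** For the analysis, let the algorithm continue after round $T$.

*Phase lengths.* In a cell of depth $r$, the estimate $\hat f_c$ depends on at most $k-r$ variables. So depths never exceed $k$, and all actions are legal. The cells of a phase are disjoint, which gives
$$\sum_c\ell^{-\mathrm{depth}(c)}\le1.\tag{7}$$
By Lemma A.3, phase $j$ has expected length at most $20\Lambda_*M_j$.

*An invariant.* Call phase $j$ *accurate* if $|\hat f-f|\le\eta_j$ on all its cells. Put $g_j=(4k+8)2^{-j}$. We claim that if all phases before $j$ are accurate, then:

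- the cells of phase $j$ are sound;
- they contain a maximizer $x^*$ of $f$;
- $f\ge\mu^*-g_j$ on all of them.

This holds for $j=1$. Suppose it holds for $j$, and that phase $j$ is accurate. If $\mathrm{Inf}_i(\hat f_c)>2\eta_j$, then $\mathrm{Inf}_i(f)>0$, so $i\in\mathrm{Pa}_Y$ and the subcells are sound. Since $\hat f(x^*)\ge\mu^*-\eta_j\ge\hat\mu-2\eta_j$, the subcell containing $x^*$ is kept.

On a subcell, $\hat f$ depends on at most $k$ variables, each with influence at most $2\eta_j$. It therefore varies by at most $2k\eta_j$. For $x$ in a kept subcell,
$$f(x)\ge\hat f(x)-\eta_j\ge\hat\mu-(2k+3)\eta_j\ge\mu^*-(2k+4)\eta_j=\mu^*-g_{j+1}.$$
This proves the claim.

*Summing the regret.* Let $F$ be the first inaccurate phase, with $F=\infty$ if there is none. Lemma 3.3 and (7) give $\mathbb P(F=j)\le\delta_j$. Cells only shrink, and every action keeps $X$ inside a current cell. So a round of phase $j$ has regret at most $g_{\min\{j,F\}}$. For every integer $j_0\ge0$, it follows that
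$$R_T\le\sum_{j\le j_0}g_j\big(20\Lambda_*M_j+T\delta_j\big)+Tg_{j_0+1}.\tag{8}$$

If $T<\Lambda_*L$, then $R_T\le T\le\sqrt{T\Lambda_*L}$. Otherwise choose $j_0$ with $4^{j_0}\le T/(\Lambda_*L)<4^{j_0+1}$.

We have $\kappa\ge\ell^{-k}\mathbb P(H=k)\ge(n\ell)^{-k}$, so $\ln(\Lambda_*L)=O(L)$. For $j\le j_0$, this gives
$$\ln(1/\delta_j)\le O(L)+(j_0+1-j)\ln4.$$
Also $T\delta_j\le4^j\le M_j$. Substituting into (8),
$$R_T=O\Big(k\Lambda_*\sum_{j\le j_0}2^j(L+j_0-j)+kT2^{-j_0}\Big)=O\big(k\sqrt{T\Lambda_*L}\big).$$
The theorem follows because $L=O(k\ln(n\ell))$. ∎

**Proof of Corollary 4.3.** Part 1 combines Theorem 4.1(1) with Theorem 4.2.

For part 2, comparing the definitions gives $\bar\kappa\le(1+\frac1{\ell-1})^k\kappa$. When $\epsilon>0$, Lemma A.1 and $\kappa\ge\epsilon^k$ also give
$$\bar\kappa\le\Big(\epsilon+\frac m{n(\ell-1)}\Big)^k\le\kappa\exp\Big(\frac{km}{n(\ell-1)\epsilon}\Big).$$
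Under either hypothesis, $\bar\kappa\le e^2\kappa$, and Theorem 4.1(2) applies.

For part 3, the hypothesis gives $Q\ge\sqrt n\ge8$ and $\ell\le1/\epsilon\le n$. Apply Theorem 4.1(3), and Theorem 4.2 with $\kappa\ge\epsilon^k$. ∎

### A.4 Proof of Section 5

**Proof of Theorem 5.1.** Identify $[\ell]$ with $\mathbb Z_\ell$. Let $\chi:\mathbb Z_\ell\to\{-1,0,1\}$ have sum zero and at most one zero value. Its mean square $\nu$ lies in $[2/3,1]$.

Put $d=m+\lceil\log_2(200T^3)\rceil$ and $n'=n-d-m-1$. Name the variables $Z=(Z_1,\dots,Z_d)$, $W_0,\dots,W_m$ and $X_1,\dots,X_{n'}$. Since $T\ge9^m$, we have $d+m+1=O(\ln T)$. For $C$ large enough,
$$K':=\ell^m\binom{n'}m\ge K\Big(1-\frac{m(d+m+1)}n\Big)\ge\frac K2.$$
In particular $K'\ge2$. Put $\Delta=\frac14\sqrt{K'/T}$, so that $3^m\Delta\le1/4$.

*The environments.* Fix one of the $K'$ actions $a=do(X_S=s)$ with $S\subseteq[n']$ and $|S|=m$. Draw independent uniform signs $\sigma_i(z)$ for $i\in S$ and $z\in[\ell]^d$. Define $\mathcal V_{a,\sigma}$ as follows.

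- The variables $Z_1,\dots,Z_d$, $W_1,\dots,W_m$ and $X_i$ for $i\notin S$ are independent and uniform.
- For $i\in S$, given $Z$, the variable $X_i$ equals $s_i$ with probability $(1+\sigma_i(Z)/2)/\ell$. It equals $s_i+1$ with probability $(1-\sigma_i(Z)/2)/\ell$, and each other value with probability $1/\ell$.
- Given all the other variables, $W_0=v$ with probability $\big(1+\psi\,\chi(v+W_1+\dots+W_m)\big)/\ell$, where
$$\psi=\Delta\,\mathbb 1\{X_S=s\}\prod_{i\in S}\big(1-2\sigma_i(Z)\big).$$
- The reward is $Y=\big(1+\chi(W_0+\dots+W_m)\big)/2$.

Since $|\psi|\le1/4$, every mechanism has overlap at least $1/(2\ell)$. The reward has $m+1\le k$ parents. All these environments share the same reward function. They also share one graph, with edges from $Z$ to every $X_i$ and from every other variable to $W_0$.

*One round, averaged over the signs.* Play any action, and call a variable *free* if the action does not set it. For a uniform sign $\sigma$,
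$$\mathbb E[1\pm\sigma/2]=1,\qquad\mathbb E[1-2\sigma]=1,\qquad\mathbb E\big[(1+\sigma/2)(1-2\sigma)\big]=0.$$
Expand the product of the mechanisms of the free variables, and average over the signs. The term without $\psi$ gives the uniform law. The term with $\psi$ vanishes if some $X_i$ with $i\in S$ is free, or is set to a value other than $s_i$.

Since $|S|=m$, the free variables are thus uniform under every action other than $a$. At least one of $W_0,\dots,W_m$ is free, so such an action has mean reward $1/2$. Under $a$, the free variables have density $1+\Delta\chi(W_0+\dots+W_m)$ with respect to the uniform law. The mean reward is then $1/2+\Gamma$, where $\Gamma=\nu\Delta/2\ge\Delta/3$.

Let $\bar{\mathbb P}_a$ be the law of the history when every round is drawn from this averaged law. Let $\mathbb P_0$ be its law when the free variables are always uniform.

*The averaged problem is hard.* Let $N_a$ count the plays of $a$. Then
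$$\mathrm{KL}(\mathbb P_0,\bar{\mathbb P}_a)=-\tfrac\nu2\ln(1-\Delta^2)\,\mathbb E_0N_a\le\Delta^2\,\mathbb E_0N_a.$$
Since $\sum_a\mathbb E_0N_a\le T$, the Pinsker and Jensen inequalities give
$$\frac1{K'}\sum_a\bar{\mathbb E}_aN_a\le\frac T{K'}+T\sqrt{\frac{\Delta^2T}{2K'}}\le\frac{3T}4.$$

*Returning to fixed signs.* A history in which the $T$ values of $Z$ are distinct involves independent signs in different rounds. Its probability under $\mathcal V_{a,\sigma}$, averaged over $\sigma$, therefore equals its probability under $\bar{\mathbb P}_a$.

In each round, at least $d-m$ coordinates of $Z$ are free and uniform. A repeated value thus has probability at most $T^22^{m-d}\le1/(200T)$. Hence the expected total rewards under the two laws differ by at most $1/200$.

Finally, $\mathbb E_\sigma\mu^*\ge\mathbb E_\sigma\mu_a=1/2+\Gamma$. The regret, averaged over $a$ and $\sigma$, is at least
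$$\frac{\Gamma T}4-\frac1{200}\ge\frac{\sqrt{K'T}}{48}-\frac1{200}\ge\frac{\sqrt{KT}}{100},$$
where the last step uses $K'\ge K/2$ and $\sqrt{KT}\ge6$. Some fixed environment $\mathcal V_{a,\sigma}$ has at least this regret. ∎

### A.5 Proof of Section 6

**Proof of Theorem 6.2.** For part 1, begin with the observational rounds of Corollary 3.4, taking $\eta=\gamma/5$. Output the set $\{i:\mathrm{Inf}_i(\hat f)>2\eta\}$. When $\|\hat f-f\|_\infty\le\eta$, every parent has estimated influence at least $3\eta$, and every other variable has at most $2\eta$. So the output is correct with probability at least $1-\delta$. Run Algorithm 2 in the remaining rounds and apply Theorem 4.2.

For part 2, use the independent variables and Gaussian noise from the proof of Theorem 4.1. Consider two environments covered by Definition 6.1 that have different parent sets. Suppose their reward functions differ by $\gamma$ on a set $D$ and agree elsewhere. Let $N_D$ count the rounds with $X\in D$. Correctness and the Bretagnolle–Huber inequality give, with the expectation taken in the first environment,
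$$\tfrac12\gamma^2\,\mathbb EN_D\ge\ln\frac1{4\delta}.\tag{9}$$

*The bound on $T$.* Compare $f=0$, which has no parents, with $\gamma\mathbb 1\{x_S=(2,\dots,2)\}$ for $|S|=k$. By Lemma A.1, some $S$ satisfies
$$\mathbb EN_D\le T(\epsilon+m/n)^k\le eT\epsilon^k.$$
Substituting into (9) gives the first inequality.

*The bound on the regret.* Compare $f=\frac12\mathbb 1\{x_1=1\}$ with
$$f+\gamma\,\mathbb 1\{x_1=2,\ x_S=(2,\dots,2)\},\qquad S\subseteq\{2,\dots,n\},\quad|S|=k-1.$$
In both environments, every parent has influence at least $\gamma$. Let $R$ be the regret under $f$. The expected number of rounds with $X_1=2$ is at most $2R$.

The variables are independent under every action. Averaging over $S$ with Lemma A.1, we find some $S$ with
$$\mathbb EN_D\le2R\Big(\epsilon+\frac m{n-1}\Big)^{k-1}\le2e\,\epsilon^{k-1}R,$$
where we used $(k-1)/(n-1)\le k/n\le\epsilon/m$. Substituting into (9) gives the second inequality. ∎
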